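# The Limits of Signed and Quantized Control Variates in Nonconvex Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Liu and Xu showed that SignRVR, which follows the sign of an SVRG estimator under random reshuffling, reaches $\ell_1$-stationarity $O(\sqrt{d/T})$ in $T$ epochs. This bound gains nothing from the $n$ inner steps of an epoch. We show that the information available to the method is the cause. In high dimension, every randomized algorithm that uses $T$ full gradients and signs of SVRG estimators has worst-case error $\Omega(\sqrt{d/T})$. This holds for every $n\ge2$, even with exponentially many adaptive sign queries at arbitrary points. If the sign is replaced by a scalar quantizer with $q$ thresholds, the lower bound becomes $\Omega(\sqrt{d/(qT)})$. We match it for every $q\le\sqrt n$ with at most $n$ inner queries per epoch. In this model, $\frac12\log_2n\pm O(1)$ bits per coordinate are therefore necessary and sufficient for the $\sqrt n$ saving of full-precision variance reduction. For SignRVR itself, we prove the $\Omega(\sqrt{d/T})$ bound in every dimension $d\ge2$ and for every deterministic stepsize schedule.

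## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=0}^{n-1}f_i(x),$$

where every $f_i$ has an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. We call this class $\mathcal P$. The goal is a point with $\|\nabla f(x)\|_1\le\varepsilon$. Put $\kappa:=dL\Delta/\varepsilon^2$. The origin already satisfies $\|\nabla f(0)\|_1\le\sqrt{2dL\Delta}$, so $\kappa$ measures inverse squared relative accuracy.

Sign updates need one bit per coordinate (Bernstein et al., 2018), but signs of component gradients are biased (Karimireddy et al., 2019). Qin, Liu and Xu (2023) showed that random reshuffling does not remove this bias. Their remedy, SignRVR, computes a full gradient at an anchor $y$ once per epoch. It then takes $n$ steps along the negative signs of

$$v_i(x,y):=\nabla f_i(x)-\nabla f_i(y)+\nabla f(y).$$

With a tuned constant stepsize, its iterates satisfy

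$$\frac1{nT}\sum_{t,i}\mathbb E\|\nabla f(x_t^i)\|_1\le 2\sqrt{2dL\Delta/T}.\tag{1.1}$$

The resulting cost is $O(n\kappa)$ component gradients, the same as for full-gradient sign descent. Variance reduction with full-precision component gradients costs only $O(n+\sqrt n\,\kappa)$ (Jiang et al., 2024).

The proof of (1.1) ignores the order of the components, and its authors leave open whether reshuffling gives an advantage. One might also hope to gain from adaptive steps, majority votes, or old anchors. All of these are cases of one question:

> *How much can any algorithm learn from the signs of SVRG estimators between full gradients?*

In the high-dimensional worst case, these signs improve the rate by at most a constant factor.

**Our results** are the following.

- **An oracle lower bound.** Every randomized method with $T$ anchors and $q$ thresholds per anchor has error $\Omega(\sqrt{dL\Delta/(qT)})$ in high dimension (Theorem 2). The number of inner queries enters only through a logarithm in the required dimension. For $q=1$, this shows that (1.1) is optimal among all methods with the same information.
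- **A matching method.** For every $q\le\sqrt n$, this rate is attained with no logarithmic loss (Theorem 3). The component-gradient complexity is $\Theta(n\kappa/q)$, which runs from the cost of SignRVR to the full-precision cost.
- **Tightness in fixed dimension.** For all $n$, $T$ and $d\ge2$, no deterministic stepsize schedule improves the order of (1.1) for SignRVR (Theorem 5).

**Notation.** We write $[k]=\{0,\dots,k-1\}$ and $\mathbf 1$ for the all-ones vector. Signs act coordinatewise, with $\operatorname{sign}(0)=0$. The letters $c$ and $C$ denote positive universal constants. The symbols $O$, $\Omega$ and $\Theta$ hide only universal constants.

## 2 Related Work

Our results connect two bodies of work.

**Sign-based variance reduction.** The estimator $v_i$ is that of SVRG (Johnson and Zhang, 2013). Chzhen and Schechtman (2023) add fresh coordinatewise dither before taking its sign. Jiang et al. (2024) sign a recursive estimator that is accumulated in full precision. Jiang, Li and Zhang (2026) use unbiased compression of recursive increments, and they also exhibit an error floor for a majority-vote method. Each of these algorithms uses information that SignRVR does not receive. Our lower bound shows that some additional information is necessary for a speedup.

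**Lower bounds.** The closest result for sign methods is that of Tao, Yu and Zhang (2026). They prove tight $\ell_1$ bounds for signSGD with a constant stepsize, so their result concerns one update rule and has no anchors.

For arbitrary randomized algorithms with exact gradients of individually smooth components, Peng, Tang and Jia (2026) prove the bound $\Omega(n+\sqrt nL\Delta/\varepsilon^2)$ for $\ell_2$ accuracy $\varepsilon$. It matches SPIDER (Fang et al., 2018). Since $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt d$, Theorem 2 raises the factor $\sqrt n$ to $n$ when inner queries return signs.

Lower bounds for bit-constrained stochastic optimization limit the information carried by each query (Acharya et al., 2021; Kim, 2026). Here the total number of observed bits may be exponential in $d$, so a different argument is needed.

We build on the randomly embedded zero-chain of Carmon et al. (2020); see also Arjevani et al. (2023). Random sign vectors appear in the non-Euclidean lower bounds of Diakonikolas and Guzmán (2020). Our new ingredient is a chain whose decisive links can be seen only in narrow slabs, and only on coordinates where the components saturate the quantizer.

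## 3 What Signed Control Variates Cannot Achieve

### 3.1 The oracle

**Definition.** For positive integers $T,q,N$, a *$(T,q,N)$-method* is a randomized adaptive algorithm that makes at most $T$ anchor queries and $N$ inner queries, in any order. It then outputs an arbitrary point $\hat x$.

- In an *anchor query*, it chooses $y$ and receives $f_i(y)$ and $\nabla f_i(y)$ for all $i\in[n]$. It then attaches to this anchor a set $\Theta$ of at most $q$ real thresholds.
- In an *inner query*, it chooses $x\in\mathbb R^d$, $i\in[n]$ and any earlier anchor $(y,\Theta)$. It receives $\operatorname{sign}(v_i(x,y)-\theta\mathbf 1)$ for every $\theta\in\Theta$.

Its *cost* is $nT+N$ component gradients. Memory and computation are free.

SignRVR is a $(T,1,nT)$-method with $\Theta=\{0\}$. The definition also allows any component order, adaptive stepsizes, and arbitrary processing of the observed signs.

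### 3.2 Heterogeneity as a mask

For $n\ge2$, fix $\alpha_i\in\{1,-1,-2\}$ with $\sum_i\alpha_i=0$. One can use pairs $(1,-1)$, together with one triple $(1,1,-2)$ if $n$ is odd. If $f_i=f+\alpha_ih$, then

$$v_i(x,y)=\nabla f(x)+\alpha_i\bigl(\nabla h(x)-\nabla h(y)\bigr).\tag{3.1}$$

Wherever the second term is far from all thresholds, it alone determines the answer. Combining this observation with a standard one-dimensional resisting oracle (see Chewi et al., 2023) gives a first bound.

**Proposition 1.** *Let $n\ge2$ and $d\ge1$. For every deterministic $(T,q,N)$-method that ignores function values, some instance in $\mathcal P$ has $\|\nabla f(\hat x)\|_1\ge\sqrt{dL\Delta/(45qT)}$.*

This proposition does not cover reshuffling, which is randomized. Indeed, for $d=1$, randomized methods achieve error $O(\sqrt{L\Delta}/T)$ from $T$ gradients alone (Chewi et al., 2023). A bound for all methods must therefore restrict the dimension.

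### 3.3 A lower bound for all randomized methods

**Theorem 2.** *Let $n\ge2$, $\delta\in(0,1/2]$ and*

$$d\ge C(qT)^2\log(qTN/\delta).\tag{3.2}$$

*For every $(T,q,N)$-method there is an instance in $\mathcal P$ with the following property. With probability at least $1-\delta$, every anchor, every inner query point and the output satisfy*

$$\|\nabla f(x)\|_1\ge c\sqrt{\frac{dL\Delta}{qT}}.$$

For $q=1$, the theorem matches (1.1). Full-gradient sign descent attains the same order with no inner queries. Thus even $\exp(\Omega(d/T^2))$ sign queries improve the worst-case error by only a constant factor.

**Idea of the proof.** The mask is $h=\tau^2/2$ for a linear functional $\tau$, which we call the clock. Each anchor and threshold lifts the mask on only $O(1)$ short intervals of clock values. The objective hides a chain of $K\asymp qT$ random directions, and its $l$-th link is active only when $\tau\approx l$. A method must therefore spend anchors or thresholds along the whole chain.

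Two obstacles shape the construction.

1. The function must retain the decrease earned on completed links. A method could excite many of those links at once and use their gradients to cancel the mask. We put this decrease in *storage* directions on an unmasked block of coordinates. The masked block holds *key* directions, of which only $O(1)$ are active at any point.
2. Mixed derivatives leak information about a direction through its predecessor. We place two keys between consecutive storage directions, so that the second key leaks only into masked coordinates.

**Remark.** The hard instances satisfy $\nabla f_i(x)=v_i(x,0)$. The theorem therefore also covers methods that use some of their $N$ queries on $\operatorname{sign}(\nabla f_i(x))$, as SignRR does. It does not cover coordinatewise dither, signs of mini-batch averages, or momentum and error feedback applied before quantization.

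## 4 A Matching Method for Every Precision

Let $1\le q\le\sqrt n$, and let $P$ be the largest power of two not exceeding $\max\{1,q/3\}$. Set

$$\gamma=\sqrt{\frac{\Delta}{dLPT}},\qquad \sigma=3LP\gamma,\qquad J(u)=\operatorname{sign}(u)\Bigl(1-(1+|u|/\sigma)^{-1/2}\Bigr).$$

The thresholds are $J^{-1}(-1+2k/(q+1))$ for $k=1,\dots,q$. If $u$ is a threshold, let $Q(u)=u$. Otherwise, let $Q(u)$ be the point of least magnitude in the closure of the quantizer cell containing $u$. Applied coordinatewise, $Q(v_i(x,y))$ is computable from one inner query.

**Algorithm 1.** Start at $x_0=0$. For $t=0,\dots,T-1$:

1. Query the anchor $y=x_t$, and set $g^0=\nabla f(y)$.
2. If $\|g^0\|_2>2\sqrt d\,LP\gamma$, set $x_t^s=y$ for all $s\in[P]$, and set $x_{t+1}=y-g^0/L$.
3. Otherwise set $x_t^0=y$, perform the following for $s=0,\dots,P-1$, and set $x_{t+1}=x_t^P$.
   - If $s\ge1$, let $2^\ell$ be the largest power of two dividing $s$, and put $s'=s-2^\ell$. Draw a multiset $I$ of $b_\ell=\lceil\sqrt{P8^\ell}\rceil$ independent uniform indices, and set
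   $$g^s=g^{s'}+\frac1{b_\ell}\sum_{i\in I}\Bigl(Q(v_i(x_t^s,y))-Q(v_i(x_t^{s'},y))\Bigr).$$
   - Set $x_t^{s+1}=x_t^s-\gamma\operatorname{sign}(g^s)$.

Return $\hat x=x_t^s$ for a uniformly random $(t,s)\in[T]\times[P]$.

**Theorem 3.** *For every $d\ge1$ and $1\le q\le\sqrt n$, Algorithm 1 is a $(T,q,nT)$-method. On every instance in $\mathcal P$, it satisfies*

$$\mathbb E\|\nabla f(\hat x)\|_1\le C\sqrt{\frac{dL\Delta}{qT}}.$$

Recursive estimators come from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Their binary-tree form has been used in private optimization (Asi et al., 2021; Arora et al., 2023). The map $J$ is a compander in the sense of Bennett (1948). We choose its exponent so that quantization errors have a bounded $4/3$-moment. Their contributions then sum geometrically over the tree, which avoids a logarithmic loss.

**Corollary 4.** *Let $n\ge2$, $1\le q\le\min\{\sqrt n,\kappa\}$ and $d\ge C\kappa^2\log(n\kappa)$. The least cost of a method with $q$ thresholds that guarantees $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$ on $\mathcal P$ is $\Theta(n\kappa/q)$.*

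An inner answer occupies $\log_2q+O(1)$ bits per coordinate. When $\kappa\ge\sqrt n$ and $d$ is as above, reaching cost $O(\sqrt n\,\kappa)$ in this model takes $\frac12\log_2n\pm O(1)$ bits per coordinate.

## 5 SignRVR in Fixed Dimension

Condition (3.2) excludes long runs in a fixed dimension. For SignRVR we can remove it. In epoch $t$, the method draws a uniform permutation $\pi^t$ of $[n]$ and updates

$$x_t^{i+1}=x_t^i-\gamma_t^i\operatorname{sign}\bigl(v_{\pi_i^t}(x_t^i,x_t^0)\bigr),\qquad x_{t+1}^0=x_t^n,\qquad x_0^0=0.$$

**Theorem 5.** *For all $n,T\ge1$, all $d\ge2$ and all positive deterministic stepsizes $\{\gamma_t^i\}$, some instance in $\mathcal P$ satisfies*

$$\min_{t\in[T],\,i\in[n]}\mathbb E\|\nabla f(x_t^i)\|_1\ge c\sqrt{dL\Delta/T}.$$

Together with (1.1), this determines the optimally tuned worst-case rate of SignRVR, uniformly in $n$. In the example, a majority of the components pulls short steps back toward the anchor. A second coordinate cancels the decrease made by long steps.

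## 6 Conclusions

The SignRVR rate is sharp for the algorithm in every dimension $d\ge2$, and sharp for its oracle in high dimension. In the latter regime, a quantizer with $q\le\sqrt n$ thresholds reduces the cost by a factor of order exactly $q$. Our hard instances have nonconvex components, and our thresholds are shared by all coordinates. We leave open the corresponding bounds for convex components, mini-batch signs and coordinate-dependent thresholds.

## References

- Acharya, Canonne, Mayekar and Tyagi (2021). Information-constrained optimization: can adaptive processing of gradients help? *NeurIPS*.
- Arjevani, Carmon, Duchi, Foster, Srebro and Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart and Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
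- Asi, Feldman, Koren and Talwar (2021). Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. *ICML*.
- Bennett (1948). Spectra of quantized signals. *Bell Syst. Tech. J.*
- Bernstein, Wang, Azizzadenesheli and Anandkumar (2018). signSGD: compressed optimisation for non-convex problems. *ICML*.
- Carmon, Duchi, Hinder and Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Chewi, Bubeck and Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. *ALT*.
- Chzhen and Schechtman (2023). SignSVRG: fixing SignSGD via variance reduction. arXiv:2305.13187.
- Diakonikolas and Guzmán (2020). Lower bounds for parallel and randomized convex optimization. *JMLR*.
- Fang, Li, Lin and Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
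- Jiang, Li and Zhang (2026). Revisiting distributed sign-based variance reduction. arXiv:2609.18656.
- Jiang, Yang, Yang and Zhang (2024). Efficient sign-based optimization: accelerating convergence via variance reduction. *NeurIPS*.
- Johnson and Zhang (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.
- Karimireddy, Rebjock, Stich and Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Kim (2026). Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
- Nguyen, Liu, Scheinberg and Takáč (2017). SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng, Tang and Jia (2026). Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
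- Qin, Liu and Xu (2023). Convergence of sign-based random reshuffling algorithms for nonconvex optimization. arXiv:2310.15976, revised version.
- Tao, Yu and Zhang (2026). When and why SignSGD outperforms SGD: a theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615.

## Appendix A: Proofs of the Main Results

We begin with a scaling convention and two lemmas about the hard function.

**Scaling.** Suppose the $F_i$ are $L_0$-smooth and their mean $F$ satisfies $F(0)-\inf F\le\Delta_0$. Put

$$\lambda^2=\frac{L_0\Delta}{L\Delta_0},\qquad f_i(x)=\frac{L\lambda^2}{L_0}F_i(x/\lambda).$$

This instance lies in $\mathcal P$, and

$$\nabla f_i(x)=\sqrt{\frac{L\Delta}{L_0\Delta_0}}\;\nabla F_i(x/\lambda).\tag{A.1}$$

Rescaling points and thresholds turns a method for $(f_i)$ into a method for $(F_i)$ with the same budgets. SignRVR remains SignRVR, with stepsizes divided by $\lambda$. In each construction below, $L_0$ and $\Delta_0$ do not depend on the method, so we may work with unscaled instances.

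**The chain.** Fix a $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'>0$ on $(0,1)$. Define

$$\beta(t)=\phi(3-|t|),\qquad \Psi(t)=\phi(t-1),\qquad \psi(t)=\phi\Bigl(\frac{t+700}{704}\Bigr),$$

$$\chi(t)=\int_t^\infty\phi(-1-s)\,ds,\qquad B_l(t)=\int_0^t\beta(s-l)\,ds,\qquad \eta=\frac1{24\|\beta'\|_\infty}\le\frac1{24}.$$

Let $K\ge14$ be an integer. The *storage* indices $\mathcal S$ are the multiples of $3$ in $\{1,\dots,K\}$. The remaining indices form the set $\mathcal K$ of *keys*. Extend $z\in\mathbb R^K$ by $z_l=4$ for $l\le0$ and $z_l=0$ for $l>K$. Set

$$\begin{aligned}G(\tau,z)={}&\sum_{l\in3\mathbb Z}B_l(\tau)\bigl(1-2\phi(z_l-2)\bigr)\\&-\eta\sum_{l=1}^K\beta\Bigl(\frac{\tau-l}2\Bigr)\psi(z_l)\bigl(\Psi(z_{l-1})+\Psi(z_{l+1})\bigr)+\sum_{l\in\mathcal S}\chi(z_l).\end{aligned}$$

The first sum is locally finite. We call the terms of the second sum *links*. Write $\partial_lG=\partial G/\partial z_l$ and $G^k(\tau,z)=G(\tau,z_1,\dots,z_k,0,\dots,0)$.

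**Lemma 6.** *There are universal constants $\Gamma,c_0>0$ for which the following hold.*

*(a) $G(0,0)-\inf G\le3K$.*

*(b) $\|\nabla G\|_\infty\le\Gamma$ and $\|\nabla^2G\|_{\rm op}\le\Gamma$. At any point, at most $14$ keys have $\partial_lG\ne0$.*

*(c) $\partial_lG\le0$, with equality when $z_l\ge4$.*

*(d) If $z_K<2$ and $z_l\ge-672$ for all keys $l$, then $\|\nabla G\|_\infty\ge c_0$.*

*(e) Let $2\le p\le K$ with $p\equiv2\pmod 3$. On the open set where $|z_l|<1$ for all $p\le l\le K$,*

$$G=G^p,\qquad G-G^{p-1}=-\eta\,\beta\Bigl(\frac{\tau-p}2\Bigr)\bigl(\psi(z_p)-\psi(0)\bigr)\Psi(z_{p-1}).$$

*Proof.* We have $|B_l|\le6$ for all $l$. Moreover, $B_l\ge0$ for $l\ge3$ and $B_l\le0$ for $l\le-3$. Only links with $|\tau-l|<6$ are active, and there are at most $12$ of them. Their total contribution to $G$ lies in $[-1,0]$. Their total contribution to $\partial_\tau G$ has magnitude at most $1/2$.

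(a) Terms of the first sum with $l<0$ or $l>K$ are nonnegative, and $\chi\ge0$. Hence $G\ge-6(K/3+1)-1\ge-3K$, while $G(0,0)\le0$.

(b) Every first or second partial derivative is a sum of boundedly many bounded terms. The derivative $\partial_k\partial_lG$ vanishes unless $|k-l|\le1$, and $\partial_\tau\partial_lG$ vanishes unless $|\tau-l|<7$. The symmetric Hessian therefore has bounded absolute row sums. A key $l$ appears only in links $l-1$, $l$ and $l+1$, so $\partial_lG=0$ unless $|\tau-l|<7$.

(c) Every term of $G$ is nonincreasing in $z_l$, and constant in $z_l$ on $[4,\infty)$.

(d) If a storage coordinate has $z_l\le-2$, then $\partial_lG\le\chi'(z_l)=-1$. We may therefore assume that all coordinates are at least $-672$. Let $I=\{l\in\mathbb Z:|l-\tau|<3\}$.

Suppose adjacent indices $k,l\in I$ have $z_k\ge2$ and $z_l\le3$. Then $l\ge1$ and $k<K$, so $1\le l\le K$. Link $l$ gives

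$$\partial_lG\le-\eta\min_{[-672,3]}\psi'<0.$$

If there is no such pair, a coordinate in $I$ that is at least $2$ forces its neighbors in $I$ above $3$. They in turn force it above $3$. Thus either all coordinates in $I$ are below $2$, or all are above $3$. The first sum then has $\tau$-derivative $\pm\sum_{l\in3\mathbb Z}\beta(\tau-l)$, whose magnitude is at least $1$. It follows that $|\partial_\tau G|\ge1/2$.

(e) On this set, $\Psi(z_l)=\phi(z_l-2)=\chi(z_l)=0$ for $l\ge p$. All links beyond $p$ vanish. The only remaining dependence on $z_p,\dots,z_K$ is the factor $\psi(z_p)$ in link $p$. ∎

**The embedding.** Let $m=\lfloor d/3\rfloor$, and choose disjoint coordinate blocks $D_{\mathcal S},D_{\mathcal K},D_0$ of size $m$. Put $k_{\mathcal S}=K$ and $k_{\mathcal K}=14$. For $\mathcal A\in\{\mathcal S,\mathcal K\}$, at most $k_{\mathcal A}$ indices $l\in\mathcal A$ have $\partial_lG\ne0$.

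For $l\in\mathcal A$, let $u_l$ have entries $\pm m^{-1/2}$ on $D_{\mathcal A}$ and zeros elsewhere. Call $U=(u_l)$ *incoherent* if $|\langle u_k,u_l\rangle|\le1/(4K)$ for all $k\ne l$. Let $w$ equal $m^{-1/2}$ on $D_{\mathcal K}\cup D_0$ and zero elsewhere.

Set $a_j=16k_{\mathcal A}/\sqrt m$ for $j\in D_{\mathcal A}$. With $\rho(t)=\int_0^t\beta$ and $\omega(t)=\chi(-|t|)$, define

$$\tau(x)=\langle w,x\rangle,\qquad z_l(x)=\sum_j[u_l]_j\,a_j\,\rho(x_j/a_j),$$

$$F(x)=G(\tau(x),z(x))+\Gamma\sum_j a_j^2\,\omega(x_j/a_j).$$

Both sums run over $D_{\mathcal S}\cup D_{\mathcal K}$. The function $\rho$ is odd, equals the identity on $[-2,2]$, and satisfies $|\rho|\le3$ and $0\le\rho'\le1$. Also, $\omega'(t)=\operatorname{sign}(t)\phi(|t|-1)$.

Define $F^k$ in the same way from $G^k$. It depends on $U$ only through $u_1,\dots,u_k$.

**Lemma 7.** *Let $M=239\Gamma$.*

*(a) For $j\in D_{\mathcal K}\cup D_0$, the $j$-th coordinates of $\nabla F$ and of every $\nabla F^k$ have magnitude at most $M/\sqrt m$.*

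*(b) If $U$ is incoherent, then $F$ is $C$-smooth and $F(0)-\inf F\le3K$. Moreover, $\|\nabla F(x)\|_1\ge c_0\sqrt m/8$ whenever $z_K(x)<2$.*

*Proof.* Put $t_j=x_j/a_j$ and $b=\sum_l(\partial_lG)u_l$. Then

$$[\nabla F]_j=h_j+w_j\,\partial_\tau G,\qquad h_j:=\rho'(t_j)b_j+\Gamma a_j\omega'(t_j),$$

with $h_j:=0$ outside $D_{\mathcal S}\cup D_{\mathcal K}$. On $D_{\mathcal A}$, we have $|b_j|\le k_{\mathcal A}\Gamma/\sqrt m\le\Gamma a_j$.

(a) On the stated coordinates, the three terms have total magnitude at most $(14+224+1)\Gamma/\sqrt m$. The same calculation applies to $F^k$. Indeed, the gradient of $G^k$ is a gradient of $G$ with some entries set to zero.

(b) The gap bound follows from Lemma 6(a), since $\omega\ge0=\omega(0)$. Incoherence gives $\|U\|_{\rm op}^2\le5/4$. Hence the Jacobian $E$ of $x\mapsto(\tau,z)$ satisfies $\|E\|_{\rm op}^2\le2+5/4$. Smoothness follows from

$$\nabla^2F=E^\top(\nabla^2G)E+\operatorname{diag}\bigl(\rho''(t_j)b_j/a_j+\Gamma\omega''(t_j)\bigr).$$

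For the gradient lower bound, we first check that

$$4|h_j|\ge|b_j|+b_j\rho(t_j).\tag{A.2}$$

The right side is always at most $4|b_j|$. There are three cases.

- If $|t_j|\le1$, then $h_j=b_j$.
- If $|t_j|>1$ and $b_jt_j\le0$, the right side is nonpositive.
- If $|t_j|>1$ and $b_jt_j>0$, the two terms of $h_j$ do not have opposite signs. The first equals $b_j$ when $|t_j|\le2$. The second has magnitude $\Gamma a_j\ge|b_j|$ when $|t_j|\ge2$.

Fix $\mathcal A$, and let $\mu=\max_{l\in\mathcal A}|\partial_lG|$ be attained at $l^*$. Incoherence gives

$$\sum_{j\in D_{\mathcal A}}|b_j|\ge\sqrt m\,|\langle b,u_{l^*}\rangle|\ge\tfrac34\sqrt m\,\mu.$$

By Lemma 6(c), $z_l\,\partial_lG\ge-4\mu$ for every $l\in\mathcal A$. At most $k_{\mathcal A}$ of these products are nonzero, so

$$\sum_{j\in D_{\mathcal A}}b_j\rho(t_j)=\frac{\sqrt m}{16k_{\mathcal A}}\sum_{l\in\mathcal A}z_l\,\partial_lG\ge-\tfrac14\sqrt m\,\mu.$$

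Summing (A.2) yields $\sum_{j\in D_{\mathcal A}}|h_j|\ge\sqrt m\,\mu/8$.

The block $D_0$ contributes exactly $\sqrt m\,|\partial_\tau G|$ to $\|\nabla F\|_1$. The clock term cancels at most this amount on $D_{\mathcal K}$. Therefore

$$\|\nabla F\|_1\ge\max\Bigl\{\sum_j|h_j|,\ \sqrt m\,|\partial_\tau G|\Bigr\}\ge\frac{\sqrt m}8\|\nabla G\|_\infty.$$

Every key has $|z_l(x)|\le48\cdot14=672$, so Lemma 6(d) applies. ∎

### A.1 Proof of Proposition 1

Let $F_i(x)=\sum_j\varphi_j(x_j)+\frac{\alpha_i}2\|x\|_2^2$. First run the method with $\varphi_j'\equiv-1$. Let $E_j\subset\mathbb R$ consist of the $j$-th coordinates of the anchors and of the output, together with all intervals

$$\{s:|\alpha(s-y_j)-\theta|\le1\}.$$

Here $(y,\Theta)$ ranges over the anchors, $\theta\in\Theta$ and $\alpha\in\{1,-1,-2\}$. Thus $E_j$ is a union of at most $5qT$ intervals, each of length at most $2$.

Now replace $\varphi_j'(s)$ by $-\max\{0,1-\operatorname{dist}(s,E_j)\}$. The derivative is unchanged on $E_j$. Outside $E_j$, the mask in (3.1) determines every observed sign. The run is therefore unchanged, and $\|\nabla F(\hat x)\|_1=d$.

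The components are $3$-smooth, and the gap is at most $\sum_j\int|\varphi_j'|\le15qTd$. Apply (A.1). ∎

### A.2 Proof of Theorem 2

Take $K=\lceil18M+122\rceil qT$ and $F_i=F+\frac{\alpha_i}2\tau^2$. Then

$$v_i(x,y)=\nabla F(x)+\alpha_i\bigl(\tau(x)-\tau(y)\bigr)w.\tag{A.3}$$

Choose the signs in $U$ uniformly, independently of each other and of the method's random seed. We define a simulated run and show that it agrees with the true run with high probability. If necessary, extend the method to inconsistent transcripts in any way that respects its budgets.

**Step 1: the simulation.** An anchor $(y,\Theta)$ creates the *windows*

$$\{s\in\mathbb R:|\alpha(s-\tau(y))-\sqrt m\,\theta|\le M\},\qquad \alpha\in\{1,-1,-2\},\quad\theta\in\Theta.$$

An integer $p$ is *exposed* if $(p-6,p+6)$ meets a window created so far. Each window has length at most $2M$, so it exposes at most $2M+13$ integers.

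The simulation maintains a *frontier* $p$, initially $2$.

- It answers an inner query using (A.3), with $F^{p-1}$ in place of $F$.
- It answers an anchor query using the components $F^p+\frac{\alpha_i}2\tau^2$. After the method chooses its thresholds, the frontier moves to the smallest larger unexposed integer congruent to $2$ modulo $3$.

The frontier is thus unexposed at every inner query. View each move as a sequence of increments by $3$. An increment either ends one of at most $T$ moves, or lands on an exposed integer not visited before. Hence, at all times,

$$p\le2+3T+9qT(2M+13)\le K.$$

**Step 2: directions from the frontier onward remain hidden.** Let $\mathcal E$ be the following event. Every simulated query point, and the output, satisfies $|z_l(x)|<1$ for all $p\le l\le K$, where $p$ is the frontier when the point is chosen.

Fix $l$. While $p\le l$, every answer is computable from $u_1,\dots,u_{l-1}$, except the answer to an anchor queried when $p=l$. That query moves the frontier beyond $l$, whatever the answer is.

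Consequently, for each $r$, the seed and $u_1,\dots,u_{l-1}$ determine whether the $r$-th point is chosen while $p\le l$. On that event, they also determine the point $x$. Conditionally on them, $z_l(x)$ is a sum of $m$ independent random signs with coefficients of magnitude at most $48K/m$. Hoeffding's inequality and a union bound give

$$\Pr(\mathcal E^c)\le2(T+N+1)K\exp\Bigl(-\frac m{2(48K)^2}\Bigr)\le\frac\delta2$$

under (3.2). Similarly, $U$ fails to be incoherent with probability at most $K^2e^{-m/(32K^2)}\le1/2$. We can therefore fix an incoherent $U$ for which $\mathcal E$ has probability at least $1-\delta$ over the seed.

**Step 3: on $\mathcal E$, every simulated answer is correct.** At an anchor, Lemma 6(e) gives $F=F^p$ in a neighborhood of the query point.

At an inner query $x$, the same lemma shows that $F-F^{p-1}$ is locally a function of $\tau$, $z_{p-1}$ and $z_p$. Both $p-1$ and $p$ are keys. Thus $\nabla F(x)-\nabla F^{p-1}(x)$ is supported on $D_{\mathcal K}\cup D_0$. It vanishes when $|\tau(x)-p|\ge6$.

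Suppose instead that $|\tau(x)-p|<6$. Since $p$ is unexposed, $\tau(x)$ lies in no window. For $j\in D_{\mathcal K}\cup D_0$,

$$[v_i(x,y)]_j-\theta=[\nabla F(x)]_j+\frac{\alpha_i(\tau(x)-\tau(y))-\sqrt m\,\theta}{\sqrt m}.$$

The last term has magnitude greater than $M/\sqrt m$. By Lemma 7(a), it determines the sign under both $F$ and $F^{p-1}$. The answers agree, and by induction the two runs coincide on $\mathcal E$.

**Step 4: conclusion.** On $\mathcal E$, every queried point and the output have $|z_K|<1$. Lemma 7(b) gives $\|\nabla F\|_1\ge c_0\sqrt m/8$ at all of them. The components have a universal smoothness constant because $|\alpha_i|\,\|w\|_2^2\le4$. The gap is at most $3K=O(qT)$. Equation (A.1) completes the proof. ∎

### A.3 Proof of Theorem 3 and Corollary 4

Write $|v|_p=d^{-1/p}\|v\|_p$, which is nondecreasing in $p$. If $P=1$, there are no inner queries and $g^0$ is exact. In Steps 1–3 we may thus assume $2\le P\le q/3$. We consider an epoch that uses line 3 of the algorithm.

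**Step 1: query count.** Level $\ell<\log_2P$ occurs for $P/2^{\ell+1}$ values of $s$. Each uses $2b_\ell\le4\sqrt{P8^\ell}$ queries. The epoch therefore uses at most

$$2P^{3/2}\sum_{\ell<\log_2P}2^{\ell/2}\le5P^2\le n$$

inner queries.

**Step 2: quantization error.** The value $Q(u)$ lies between $0$ and $u$, and $|J(u)-J(Q(u))|\le2/q$. The derivative $J'(u)=(2\sigma)^{-1}(1+|u|/\sigma)^{-3/2}$ decreases in $|u|$. Hence

$$|Q(u)-u|\le\frac{4\sigma}q\bigl(1+|u|/\sigma\bigr)^{3/2}.$$

Every iterate $x$ of the epoch has $\|x-y\|_\infty\le P\gamma$, so $|v_i(x,y)|_2\le|g^0|_2+LP\gamma\le\sigma$. The error $e_i(x):=Q(v_i(x,y))-v_i(x,y)$ therefore satisfies

$$|e_i(x)|_{4/3}\le\frac{4\sigma}q\bigl(1+|v_i(x,y)|_2/\sigma\bigr)^{3/2}\le\frac{12\sigma}q\le12L\gamma.\tag{A.4}$$

**Step 3: estimation error.** Let $X_1,\dots,X_b$ be independent random vectors with $|X_r|_p\le A$, where $1\le p\le2$. Symmetrization and Jensen's inequality give, for each coordinate $j$,

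$$\mathbb E\Bigl|\sum_r(X_{rj}-\mathbb EX_{rj})\Bigr|\le2\,\mathbb E\Bigl(\sum_rX_{rj}^2\Bigr)^{1/2}\le2\Bigl(\sum_r\mathbb E|X_{rj}|^p\Bigr)^{1/p}.$$

Averaging over $j$ and using concavity yields

$$\mathbb E\Bigl|\frac1b\sum_r(X_r-\mathbb EX_r)\Bigr|_1\le2Ab^{1/p-1}.\tag{A.5}$$

Each summand in $g^s-g^{s'}$ equals

$$\bigl(\nabla f_i(x_t^s)-\nabla f_i(x_t^{s'})\bigr)+\bigl(e_i(x_t^s)-e_i(x_t^{s'})\bigr).$$

Both points are determined before the batch is drawn. Apply (A.5) conditionally, with $(p,A)=(2,2^\ell L\gamma)$ for the first part and $(p,A)=(4/3,24L\gamma)$ for the second. The deviation of $g^s-g^{s'}$ from its conditional mean has expected $|\cdot|_1$-norm at most

$$2L\gamma(2^\ell/P)^{1/4}+48L\gamma\,2^{-3\ell/8}.$$

The path $s\to s'\to\dots\to0$ uses each level at most once, so these bounds sum to at most $(11+210)L\gamma$. Along the path, the conditional means telescope to

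$$\nabla f(x_t^s)-\nabla f(y)+\frac1n\sum_i\bigl(e_i(x_t^s)-e_i(y)\bigr).$$

By (A.4), the last term has $|\cdot|_1$-norm at most $24L\gamma$. Conditionally on the start of the epoch, we conclude that

$$\mathbb E\|g^s-\nabla f(x_t^s)\|_1\le245\,dL\gamma.$$

**Step 4: descent.** Comparing signs coordinatewise gives $\langle a,\operatorname{sign}(g)\rangle\ge\|a\|_1-2\|g-a\|_1$ for all vectors $a,g$. Smoothness then yields the signed descent inequality also used by Qin, Liu and Xu:

$$\gamma\|\nabla f(x_t^s)\|_1\le f(x_t^s)-f(x_t^{s+1})+2\gamma\|g^s-\nabla f(x_t^s)\|_1+\frac{dL\gamma^2}2.$$

An epoch that uses line 2 satisfies

$$f(x_t)-f(x_{t+1})\ge\frac{\|g^0\|_2^2}{2L}\ge P\gamma\|g^0\|_1=\gamma\sum_{s\in[P]}\|\nabla f(x_t^s)\|_1.$$

Sum over all epochs, take expectations, and divide by $PT\gamma$. This gives

$$\mathbb E\|\nabla f(\hat x)\|_1\le\frac\Delta{PT\gamma}+491\,dL\gamma=492\sqrt{\frac{dL\Delta}{PT}}.$$

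Since $P\ge q/6$, Theorem 3 follows.

**The corollary.** Theorem 3 with $T=O(\kappa/q)$ gives the upper bound. Conversely, a method of cost at most $c'n\kappa/q$, with $c'\le1$, has $qT\le c'\kappa$ and $N\le n\kappa$. Condition (3.2) then holds with $\delta=1/2$. By Theorem 2, the expected error on some instance is at least $c\varepsilon/(2\sqrt{c'})$. This exceeds $\varepsilon$ when $c'$ is a small enough universal constant. ∎

### A.4 Proof of Theorem 5

**Step 1: a planar instance.** List the unscaled stepsizes in order as $\gamma_0,\dots,\gamma_{nT-1}$, and put $A_k=\sum_{j<k}\gamma_j$. Call a step *long* if its size exceeds $1$. Define

$$R(s)=-\frac s{1+A_{nT}}+\sum_{k:\,\gamma_k>1}\gamma_k\,\phi\Bigl(\frac{s-A_k}{\gamma_k}\Bigr).$$

The terms of the sum vary on intervals with disjoint interiors, so $R'$ and $R''$ are universally bounded. We have $R'(A_k)<0$ for every $k$. Also, $R(A_k)$ is at least the total size of the long steps before step $k$, minus $1$.

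Let $H(u)=\log(1+e^{u+33T})$, so that $0<H'<1$. For $\xi\in\mathbb R^2$, set

$$g(\xi)=H\bigl(R(\xi_2)-\xi_1\bigr),\qquad g_i(\xi)=g(\xi)+\frac{\nu_i}2\xi_1^2.$$

If $n\le2$, take $\nu_i=0$. Otherwise, designate $\lfloor n/3\rfloor$ *minority* indices. Give all other indices $\nu_i=1$, and give the minority the common value in $[-4,0)$ that makes $\sum_i\nu_i=0$.

The $g_i$ have a universal smoothness constant, and $g(0)-\inf g\le34T$. At anchor $y$, the estimator is

$$\bigl(-H'+\nu_i(\xi_1-y_1),\ \ H'R'(\xi_2)\bigr),$$

where $H'$ is evaluated at $R(\xi_2)-\xi_1$. By induction, $\xi_2=A_k$ before step $k$ on every sample path.

**Step 2: movement within an epoch.** Suppose $n\ge3$ and fix an epoch $t$. Let $e_i$ be the value of $\xi_1-y_1$ after $i$ of its steps. Let $\Lambda_{t,i}$ be the total size of the long steps among these.

Put $a_r=\gamma_t^r$ if step $r$ is not long, and $a_r=0$ otherwise. Let $\zeta_r=1$ if $\pi_r^t$ is a minority index, and $\zeta_r=-1$ otherwise. We claim that

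$$e_i\le2+\Lambda_{t,i}+W_{t,i},\qquad W_{t,i}:=\max_{0\le j\le i}\sum_{r=j}^{i-1}a_r\zeta_r\ge0.\tag{A.6}$$

Let $j\le i$ be the last index with $e_j\le1$, which exists because $e_0=0$. The claim is immediate if $j=i$. Otherwise, step $j$ is either long or adds at most $1$. For $j<r<i$, we have $e_r>1>H'$, so a majority index moves $\xi_1$ to the left. Each such step that is not long therefore adds at most $a_r\zeta_r$. Long steps add at most $\Lambda_{t,i}$ in total, which proves (A.6).

For $n\le2$, inequality (A.6) holds trivially with $W_{t,i}:=0$.

**Step 3: bounding $\mathbb EW_{t,i}$.** Write $\zeta_r=2I_r-1$. Sampling without replacement gives $\mathbb E\prod_{r\in S}I_r\le3^{-|S|}$ for every set $S$ of positions. Also,

$$e^{a_r\zeta_r/4}=e^{-a_r/4}\bigl(1+(e^{a_r/2}-1)I_r\bigr).$$

Expand the product over $r\in S$, and use $e^{a/2}-1\le0.65a$ for $a\in[0,1]$. This gives

$$\mathbb E\exp\Bigl(\frac14\sum_{r\in S}a_r\zeta_r\Bigr)\le\prod_{r\in S}e^{-a_r/4}\Bigl(1+\frac{0.65a_r}3\Bigr)\le\exp\Bigl(-\frac1{30}\sum_{r\in S}a_r\Bigr).$$

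Group the indices $j$ in (A.6) by the integer part of $\sum_{r=j}^{i-1}a_r$. Signed sums in the same group differ by at most $1$. Choosing one representative from each group yields

$$\mathbb Ee^{W_{t,i}/4}\le e^{1/4}\sum_{k\ge0}e^{-k/30}\le31e^{1/4}.$$

Jensen's inequality gives $\mathbb EW_{t,i}\le1+4\log31\le15$.

**Step 4: conclusion.** Fix an iterate $(t,i)$. Sum (A.6) over the completed epochs and the current one. The long steps cancel against $R(\xi_2)$, leaving

$$R(\xi_2)-\xi_1\ge-1-2T-\Bigl(W_{t,i}+\sum_{s<t}W_{s,n}\Bigr).$$

By Markov's inequality, the term in parentheses is at most $30T$ with probability at least $1/2$. On that event, $H'\ge1/2$. Thus $\mathbb E\|\nabla g\|_1\ge1/4$ at every iterate.

For general $d\ge2$, take two disjoint blocks of $m=\lfloor d/2\rfloor$ coordinates. Let $\xi(x)$ be the pair of block averages, and put $F_i(x)=m\,g_i(\xi(x))$. The smoothness constant is unchanged, the gap is at most $34mT$, and $\|\nabla F\|_1=m\|\nabla g\|_1$. Running SignRVR on $(F_i)$ moves $\xi(x)$ exactly as in the planar run. Equation (A.1) now gives the bound $c\sqrt{dL\Delta/T}$. ∎
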